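# Speed Limit of Group Pressure: Consensus Time in Homogeneous Bounded Confidence Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hegselmann–Krause (HK) model with group pressure for $n$ agents who share a Euclidean confidence radius $\varepsilon$ and a constant conformity level $p\in[0,1)$. We prove that local interactions contract opinions at most diffusively. In any fixed dimension and from every initial condition of diameter $R_0$, the diameter at time $t$ differs from $(1-p)^tR_0$ by $O(\varepsilon\sqrt{\min\{t,1/p\}\log n})$. In fixed dimension at least three, for $0<p\le1/2$ and $R_0\ge\varepsilon/p$, a matching construction determines the least possible consensus time up to an additive $O(p^{-1}\log\log(4/p))$. We then consider independent opinions in dimension at least two, drawn from a rotation-invariant law with compact connected support and no atom at the center. For all sufficiently large $n$, we bound their consensus time on both sides, again on the diffusive scale. Both laws also cover the classical HK model ($p=0$). In particular, a sufficiently large group spread uniformly over a disk reaches exact consensus for every $\varepsilon>0$, in a time of order $(R_0/\varepsilon)^2$ up to one logarithmic factor.

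## I. Introduction

In the bounded confidence model of Hegselmann and Krause [1], each agent repeatedly averages the opinions within distance $\varepsilon$ of its own. The group freezes in finite time, usually in several clusters [2]. The quantitative theory has concentrated on the slowest configurations. The freezing time is $O(n^3)$ on the line [3] and $O(n^4)$ in every dimension [4], and there are configurations that need quadratic [3], [5] and cubic [6] time. These results do not say how fast a given spread of opinions can disappear.

This question is central once a force toward unanimity is added. Motivated by conformity experiments [7], Cheng and Yu [8] let each HK agent give a weight $p$ to the mean opinion. Zabarianska and Proskurnikov [9] extended the model to general averaging rules and public opinions. They proved that the diameter at time $t$ is at most $(1-p)^tR_0$. For HK agents with $L=R_0/\varepsilon\ge1$, this bounds the consensus time by

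$$T\le 1+\lceil\lambda^{-1}\log L\rceil,\qquad \lambda=-\log(1-p).\tag{1}$$

Their simulations ended well before this bound, for instance after 11 steps instead of 34. They posed the problem of estimating $T$ more tightly, even for homogeneous agents with constant $p$.

The bound (1) is attained by two agents, so it cannot be improved in the worst case. However, it attributes all contraction to the pressure, and it diverges as $p\to0$. The question is therefore how much the local interactions can add, and whether random groups benefit from them. Since averaging moves an agent by at most $\varepsilon$ per step, the obvious limit on this contribution is of order $\varepsilon\min\{t,1/p\}$.

For homogeneous agents and Euclidean confidence balls, we show that the correct scale involves the square root of $\min\{t,1/p\}$.

**First**, we prove a speed limit for every initial condition. In fixed dimension, local interactions reduce the diameter by $O(\varepsilon\sqrt{\min\{t,1/p\}\log n})$. In particular, the classical HK model cannot reach consensus in fewer than a constant times $L^2/\log n$ steps. For $p>0$ there is also a dimension-free version, with $\log n$ in place of $\sqrt{\log n}$.

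**Second**, we find the fastest possible consensus. For fixed dimension at least three, $0<p\le1/2$ and $L\ge1/p$, the best case replaces $L$ in (1) by $L/\min\{n,\sqrt{\log(2n)/p},1/p\}$, up to a factor $O(\sqrt{\log(4/p)})$.

**Third**, we show that large isotropic groups contract at the diffusive rate. Suppose the opinions are sampled uniformly from a ball, spherical shell or sphere in $\mathbb R^d$, $d\ge2$, and $n$ is sufficiently large. Then consensus occurs for every $\varepsilon>0$, even without pressure. For $L^{-2}\le p\le1/2$, it takes $\lambda^{-1}[\log(L\sqrt p)+O(\log\log(4/p))]$ steps.

Section II defines the model. Section III states, discusses and proves the results. Section IV works out an example, and Section V lists the remaining questions.

## II. Homogeneous Bounded Confidence Dynamics with Group Pressure

**1) Agents and opinions.** Each agent $i\in\mathcal V=\{1,\dots,n\}$, $n\ge2$, holds an opinion $\xi^i(t)\in\mathbb R^d$ at time $t=0,1,\dots$. The norm is Euclidean, $B(x,r)$ is a closed ball, and logarithms are natural. We write
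$$R(t)=\max_{i,j}\|\xi^i(t)-\xi^j(t)\|,\qquad R_0=R(0),\qquad L=R_0/\varepsilon .$$

**2) Opinion updates.** Fix $\varepsilon>0$ and $p\in[0,1)$, and let $\mathcal N_i(t)=\{j:\|\xi^j(t)-\xi^i(t)\|\le\varepsilon\}$. The opinions obey

$$\xi^i(t+1)=p\,\xi^{pub}(t)+\frac{1-p}{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}\xi^j(t).\tag{2}$$

As in [9], the public opinion $\xi^{pub}(t)$ may be any point in the convex hull of the current opinions. For $p=0$, (2) is the classical HK model, and we read $1/p$ as $\infty$.

**Definition 1.** The *consensus time* $T\le\infty$ is the first time at which $R(t)=0$.

**3) Pressure as growing confidence.** Put $r_t=\varepsilon(1-p)^{-t}$. Define $\zeta(0)=0$, $\zeta(t+1)=(1-p)\zeta(t)+p\,\xi^{pub}(t)$, and
$$x^i(t)=(1-p)^{-t}\big(\xi^i(t)-\zeta(t)\big).$$
Subtracting the recursion for $\zeta$ from (2) gives $x^i(0)=\xi^i(0)$ and

$$x^i(t+1)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}x^j(t),\qquad \mathcal N_i(t)=\{j:\|x^j(t)-x^i(t)\|\le r_t\}.\tag{3}$$

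Thus $X(t)=(x^i(t))_{i\in\mathcal V}$ follows the HK rule with radius $r_t$, and $R(t)=(1-p)^t\operatorname{diam}X(t)$. In particular, $T$ does not depend on the public opinion, as was observed numerically in [9]. All proofs use the form (3).

**4) The diffusive clock.** Let $S(t)=\sum_{k<t}r_k^2$. Summing geometric series gives

$$\sum_{k\le t}r_k\le r_t/p,\qquad S(t)\le r_t^2\min\{t,1/(2p)\}.\tag{4}$$

Also $t=\tau_p(S(t)/\varepsilon^2)$, where $\tau_p$ is the increasing function
$$\tau_p(u)=\frac1{2\lambda}\log\big(1+(e^{2\lambda}-1)u\big)\quad(p>0),\qquad \tau_0(u)=u .$$

## III. Consensus Time under Group Pressure

Our first result says that the contraction inequality of [9] is an equality up to a diffusive error.

**Theorem 1.** There is a constant $C_d$, depending only on $d$, such that every solution of (2) has the following properties.

(i) For all $t\ge0$,
$$0\le(1-p)^tR_0-R(t)\le C_d\,\varepsilon\sqrt{\min\{t,1/p\}\log 2n}.$$

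(ii) If $p>0$, the right-hand side in (i) can be replaced by $28\,\varepsilon\log(2n)/\sqrt p$, whatever the dimension.

(iii) The consensus time satisfies $T\ge\tau_p\big(L^2/(C_d^2\log 2n)\big)$.

Let $T_{\min}(n,L_0)$ be the least consensus time among initial conditions in $\mathbb R^d$ with at most $n$ agents and $L\ge L_0$.

**Theorem 2.** Let $d\ge3$, $0<p\le1/2$ and $L_0\ge1/p$, and put
$$\Gamma=\min\Big\{n,\ \sqrt{\log(2n)/p},\ 1/p\Big\}.$$
Then
$$-C_d'\le\lambda\,T_{\min}(n,L_0)-\log\frac{L_0}{\Gamma}\le\frac12\log\log\frac4p+C,$$
where $C$ is absolute and $C'_d$ depends only on $d$. The lower bound holds for all $d\ge1$. The upper bound also holds for $d=2$ if $n<(4/p)^2$.

We now turn to random initial opinions.

**Assumption 1.** The dimension is $d\ge2$. The probability measure $\mu$ is invariant under rotations about the origin, has compact connected support, and satisfies $\mu\{0\}=0$.

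**Theorem 3.** Let $\mu$ obey Assumption 1, and let $\rho$ be the radius of its support. Fix $\varepsilon>0$ and $p\in[0,1)$, and put
$$L_\mu=2\rho/\varepsilon,\qquad \ell=\log\big(2+\min\{L_\mu,1/p\}\big).$$
Let the initial opinions be the first $n$ terms of an i.i.d. sequence with law $\mu$. Then almost surely, for all sufficiently large $n$,
$$\tau_p\big(cL_\mu^2/\ell\big)\le T\le\tau_p\big(50L_\mu^2\big)+3 .$$
The constant $c>0$ depends only on $d$ and $\gamma=\mu\{x:x_1>\rho/2\}$.

For $p\le1/2$ we have $2p\le e^{2\lambda}-1\le6p$. Hence, for $L_\mu^{-2}\le p\le1/2$, Theorem 3 gives

$$\lambda T=\log\big(L_\mu\sqrt p\,\big)+O\big(\log\log(4/p)\big),\tag{5}$$

with a constant depending only on $d$ and $\gamma$. Setting $p=0$ in Theorems 1 and 3 gives the following.

**Corollary 1.** In the classical HK model, $T\ge L^2/(C_d^2\log2n)$ for every initial condition. For random opinions as in Theorem 3 and any fixed $\varepsilon>0$, almost surely for all sufficiently large $n$,
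$$cL_\mu^2/\log(2+L_\mu)\le T\le50L_\mu^2+3 .$$

The speed limit also shows that whoever reports the public opinion controls the outcome once $p\gg L^{-2}\log^2n$.

**Corollary 2.** Let $p>0$ and $R_0>0$, and let $x^*$ be any point in the convex hull of the initial opinions. The public opinions can be chosen, each in the current convex hull, so that the consensus value is within $8R_0\big(\log^2(2n)/(pL^2)\big)^{1/4}$ of $x^*$.

### A. Discussion

**First**, Theorem 1 is a nonlinear counterpart of the Carne–Varopoulos bound [10], [11]. For equal-neighbor averaging on a *fixed* undirected graph with edges of length at most $\varepsilon$, that bound limits displacements to $O(\varepsilon\sqrt{t\log n})$. It does not extend to general time-varying reciprocal weights, which can produce ballistic motion [12], so the geometry of the HK rule must be used. We start from the standard HK energy [13], [4] and localize it with an exponential weight, an idea taken from Davies' method for heat kernels [14]. The new ingredient is the identity (7), which lets the dissipation absorb every first-order error of the localization.

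**Second**, the idea that rotational symmetry forces consensus goes back to Canuto, Fagnani and Tilli [15]. For a continuum model with symmetric weights, they proved convergence to a combination of separated point masses, and a rotation-invariant limit of this kind is a single point. Theorem 3 treats the HK rule itself and finite random groups, and it gives exact consensus with two-sided time bounds. The slow collapse of a regular polygon, which is a building block for Theorem 2, appears in [3].

**Third**, the group size matters, although it is absent from (1). If $n<L$, the proof of Theorem 2 gives $T\ge\lambda^{-1}\log(L/n)$, which diverges as $p\to0$. The upper bound in Theorem 3 stays finite in this limit. That theorem is asymptotic in $n$: the required size depends on $\mu$, $\varepsilon$, $p$ and the sample, and we do not estimate it. It also does not cover the uniform law on a square, which was simulated in [9].

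### B. Proofs of Theorem 1 and Corollary 2

Fix $x^*\in\mathbb R^d$ and $\beta>0$. Let $\phi=e^f$, where $f(x)=-\sqrt{1+\beta^2\|x-x^*\|^2}$. Then $\|\nabla f\|\le\beta$ and $-\beta^2I\preceq\nabla^2f\preceq0$, so $\|\nabla\phi\|\le\beta\phi$ and $\|\nabla^2\phi\|\le\beta^2\phi$. Define the localized energy
$$\Psi(X,r)=\sum_{i,j\in\mathcal V}\big(\phi(x^i)+\phi(x^j)\big)\Big(1-\frac{\|x^i-x^j\|^2}{r^2}\Big)_+ .$$
It is nondecreasing in $r$.

**Lemma 1.** Let $X'$ result from $X$ by one HK step with radius $r$, and let $b=\beta r\le1/2$. Then

(a) $\Psi\big(X',r\sqrt{1+28b^2}\big)\ge\Psi(X,r)/(1+28b^2)$;

(b) $\Psi(X',r)\ge(1-A_db^2)\Psi(X,r)$, where $A_d=112(4\sqrt d+2)^d$.

*Proof.* By scaling, take $r=1$ and $\beta=b$. Let $E$ be the set of ordered pairs of neighbors in $X$, including the pairs $(i,i)$. Let $v_i$ be the displacement of agent $i$, so $\|v_i\|\le1$. Put $\phi_i=\phi(x^i)$ and $\phi_i'=\phi(x^i+v_i)$. For $(i,j)\in E$, omitting the indices, write
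$$z=x^j-x^i,\quad z'=z+v_j-v_i,\quad u=v_i+v_j,\quad w=\phi_i+\phi_j,\quad w'=\phi_i'+\phi_j' .$$
Since $e^b<2$, we have $w/2\le w'\le2w$. Steps 1 and 2 prove that

$$\sum_Ew'\big(1+28b^2-\|z'\|^2\big)\ge\Psi(X,1).\tag{6}$$

**Step 1.** Let $\alpha_{ij}=\langle x^j-x^i-v_i,v_i\rangle$. The update rule gives $\sum_{j\in\mathcal N_i}\alpha_{ij}=0$. Since $E$ is symmetric,
$$\sum_E(\phi_i'\alpha_{ij}+\phi_j'\alpha_{ji})=0 .$$
Expanding the squares shows that
$$\|z\|^2-\|z'\|^2=\|u\|^2+2(\alpha_{ij}+\alpha_{ji}),\qquad \alpha_{ij}-\alpha_{ji}=\langle z',u\rangle .$$
These three relations yield

$$\sum_Ew'\big(\|z\|^2-\|z'\|^2\big)=\sum_Ew'\|u\|^2+2\sum_E(\phi_j'-\phi_i')\langle z',u\rangle .\tag{7}$$

We have $\|z'\|\le3$ and $|\phi_j'-\phi_i'|\le w'\tanh(b\|z'\|/2)\le3bw'/2$. So the right-hand side of (7) is at least $\sum_Ew'(\|u\|^2-9b\|u\|)$.

**Step 2.** Put $g_i=\nabla\phi(x^i)$. The inequality $e^y\ge1+y$ and Taylor's formula for $f$ give
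$$\phi_i'\ge\phi_i+\langle g_i,v_i\rangle-b^2\phi_i/2 .$$
Furthermore,
$$\langle g_i,v_i\rangle+\langle g_j,v_j\rangle=\tfrac12\langle g_i+g_j,u\rangle+\tfrac12\langle g_j-g_i,v_j-v_i\rangle .$$
Here $\|g_i+g_j\|\le bw$. Also $\|g_j-g_i\|\le b^2w$, because $\phi\le e^b\min\{\phi_i,\phi_j\}\le w$ on the segment $[x^i,x^j]$. Therefore
$$w-w'\le\tfrac w2\big(b\|u\|+3b^2\big)\le w'\big(b\|u\|+3b^2\big).$$
Since $0\le1-\|z\|^2\le1$, this estimate and Step 1 give
$$\sum_Ew'(1-\|z'\|^2)\ge\Psi(X,1)+\sum_Ew'\big(\|u\|^2-10b\|u\|-3b^2\big).$$
The last bracket is at least $-28b^2$, which proves (6). Dividing (6) by $1+28b^2$ gives (a).

**Step 3.** Partition $\mathbb R^d$ into cubes of diameter $1/2$, and let $m_i$ be the number of agents in the cube of $x^i$. Then $\Psi(X,1)\ge\frac32\sum_i\phi_im_i$. A unit ball meets at most $k_d=(4\sqrt d+2)^d$ cubes, so $\sum_{j\in\mathcal N_i}1/m_j\le k_d$.

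Using $2\le m_i/m_j+m_j/m_i$, the symmetry of $w$, and $w\le3\phi_i$, we obtain
$$\sum_Ew\le\sum_Ew\,\frac{m_i}{m_j}\le3k_d\sum_i\phi_im_i\le2k_d\Psi(X,1).$$
Thus $\sum_Ew'\le4k_d\Psi(X,1)$, and (b) follows from (6). ∎

The next lemma says that an occupied region cannot be vacated quickly.

**Lemma 2.** Let $t>t_0$, and suppose that at least $m\ge1$ of the points $x^i(t_0)$ lie in $B(x^*,r_{t_0}/4)$. Put $H=\log(2n/m)$ and $\delta(k)=\min_j\|x^j(k)-x^*\|$. Then
$$\delta(t)\le\tfrac12C_d\sqrt{HS(t)},$$
where $C_d$ depends only on $d$. If $p>0$, then also $\delta(t)\le14Hr_t/\sqrt p$.

*Proof.* Write $\Psi_k=\Psi(X(k),r_k)$, so that $\Psi_k\le2n^2e^{-\beta\delta(k)}$. If $\beta r_{t_0}\le1/2$, then $\phi>1/3$ on $B(x^*,r_{t_0}/4)$, and hence $\Psi_{t_0}\ge m^2/2$. Suppose in addition that $\Psi_{k+1}\ge e^{-A\beta^2r_k^2}\Psi_k$ for $t_0\le k<t_1$, where $t_1\le t$. Comparing the bounds gives

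$$\beta\,\delta(t_1)\le2H+A\beta^2S(t).\tag{8}$$

For the first claim, take
$$A=2A_d,\qquad \beta^2=H/(AS(t)),\qquad t_1=\max\{t_0,t-\lceil H\rceil\}.$$
For $t_0\le k<t_1$, monotonicity of the radii gives $Hr_k^2\le S(t)$, so $A_d\beta^2r_k^2\le1/2$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, Lemma 1(b) and (8) give $\delta(t_1)\le3\sqrt{AHS(t)}$ if $t_1>t_0$. If $t_1=t_0$, the same bound follows from $\delta(t_0)\le r_{t_0}/4$. At most $\lceil H\rceil\le2H$ steps remain. By the Cauchy–Schwarz inequality, they move each agent by at most $\sqrt{2HS(t)}$.

For the second claim, take $A=28$, $\beta=\sqrt p/(4r_t)$ and $t_1=t$. For $k<t$ we have $1+28\beta^2r_k^2\le1+2p\le r_{k+1}^2/r_k^2$. So Lemma 1(a) and the monotonicity of $\Psi$ in $r$ give (8). By (4), $A\beta^2S(t)<1$. As $H\ge\log2$, we get
$$\delta(t)\le4(2H+1)r_t/\sqrt p\le14Hr_t/\sqrt p .\qquad∎$$

*Proof of Theorem 1.* The convex hulls of $X(t)$ are nested, so $\operatorname{diam}X(t)\le R_0$. Apply Lemma 2, with $t_0=0$ and $m=1$, to two initial opinions at distance $R_0$. This gives

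$$R_0-\operatorname{diam}X(t)\le C_d\sqrt{S(t)\log2n}.\tag{9}$$

For $p>0$ it also gives the bound $28r_t\log(2n)/\sqrt p$. Multiplying by $(1-p)^t=\varepsilon/r_t$ and using (4) proves (i) and (ii). If $T<\infty$, then (9) at $t=T$ proves (iii). ∎

*Proof of Corollary 2.* Let $y(t)$ be the point of $\operatorname{conv}X(t)$ nearest to $x^*$, and put $G=14\log(2n)/\sqrt p$. By convexity and Lemma 2, applied to each initial opinion,
$$\|y(t)-x^*\|\le\min\{R_0,Gr_t\}\le\sqrt{R_0Gr_t}.$$
The choice $\xi^{pub}(t)=\zeta(t)+(1-p)^ty(t)$ is admissible. It leads to the consensus value $\lim_t\zeta(t)=\sum_tp(1-p)^ty(t)$. The distance of this value from $x^*$ is at most
$$\sqrt{R_0G\varepsilon}\,\sum_tp(1-p)^{t/2}\le2\sqrt{R_0G\varepsilon},$$
which implies the claim. ∎

### C. Proof of Theorem 2

**Step 1: the lower bound.** By (4) and (9), $R_0\le C_dr_T\sqrt{\log(2n)/p}$. Each agent moves by at most $r_k$ at step $k$, so $R_0\le2r_T/p$.

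Next, project the initial opinions onto a line through two of them at distance $R_0$. This shows that an empty slab of width at least $R_0/n$ separates the group into two parts. The slab stays empty while $r_t<R_0/n$, so $R_0\le nr_T$.

Together these estimates give $L\le\max\{C_d,2\}\,\Gamma e^{\lambda T}$, which is the lower bound.

**Step 2: one polygon.** Place equally many agents at the vertices of a regular $N$-gon with side $r_{t_0}$, where $N\ge2$ and a $2$-gon is a pair of points. Its circumradius $\varrho$ lies between $Nr_{t_0}/(2\pi)$ and $Nr_{t_0}/4$. Since $p>0$, nothing moves before time $t_0$. We claim that all agents are at the center by time $t_0+N^2$.

By symmetry, the polygon stays regular. If all vertices see each other at a step $t\ge t_0$, it collapses. Otherwise each vertex sees $2j+1$ vertices, where $1\le j\le N/2-1$. The chords $l_i=2\varrho\sin(\pi|i|/N)$ satisfy $l_{j+1}>r_t$, so concavity gives $l_i\ge|i|r_t/(j+1)$ for $|i|\le j$. Their mean square $\overline{l^2}$ over $|i|\le j$ is therefore at least $jr_t^2/(3j+3)\ge r_t^2/6$.

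The new circumradius is $\varrho'=\varrho-\overline{l^2}/(2\varrho)\in[0,\varrho]$. Hence $\varrho'^2\le\varrho^2-r_{t_0}^2/12$. The polygon thus collapses within $3N^2/4+1\le N^2$ steps.

**Step 3: a relay of polygons.** We arrange $K$ polygons so that each one, after collapsing, completes a vertex of the next. Put
$$q=\lceil3/p\rceil,\quad t_k=t_0+k(N^2+1),\quad m_k=(qN)^k,\quad h_k=(1-p)r_{t_k}.$$
For $0\le k<K$, let $P_k\subset\mathbb R^3$ be a horizontal regular $N$-gon with side $r_{t_k}$, circumradius $\varrho_k$, center $o_k$, and a marked vertex $y_k=o_k-\varrho_ke_1$. Position the polygons so that
$$y_k=o_{k-1}+(1-1/q)h_ke_3\qquad(k\ge1).$$
*Level $k$* consists of $m_k$ agents at each vertex of $P_k$, with one exception. For $k\ge1$, the vertex $y_k$ is left empty, and $(1-1/q)m_k$ agents are placed at $o_{k-1}+h_ke_3$ instead.

We claim that at time $t_k$ the levels $0,\dots,k$ occupy the vertices of $P_k$, with $m_k$ agents at each.

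For $k\ge1$, the levels below $k$ are initially separated from the others by a horizontal slab of width at least
$$(1-2/q)h_k>(1-p)h_k=r_{t_k-2}.$$
So these two parts do not interact at any step $t\le t_k-2$. Distinct sites of level $k$ are at horizontal distance at least $r_{t_k}$. Hence level $0$ is in its initial position at time $t_0$, which is the claim for $k=0$. Likewise, each level $k\ge1$ is in its initial position at time $t_k-1$.

Assume the claim for $k-1$. By Step 2, at time $t_k-1$ the lower levels form a cluster of $Nm_{k-1}=m_k/q$ agents at $o_{k-1}$. The confidence radius now equals $h_k$. This cluster and the one at $o_{k-1}+h_ke_3$ see each other and nobody else. They merge at their barycenter $y_k$, which proves the claim for $k$.

The construction uses $N^Kq^{K-1}$ agents and reaches consensus at $o_{K-1}$. Both $y_0$ and $o_{K-1}$ lie in the initial convex hull, and their first coordinates differ by $\sum_k\varrho_k$. Thus

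$$T\le t_0+K(N^2+1),\qquad L\ge KNe^{\lambda t_0}/(2\pi).\tag{10}$$

**Step 4: the parameters.** Let $Q=(4/p)^2$. If $n<Q$, take $K=1$ and $N=\min\{n,\lfloor2/\sqrt p\rfloor\}$; this configuration is planar. If $n\ge Q$, take
$$K=\big\lfloor\min\{\log n/\log Q,\ 1/p\}\big\rfloor,\qquad N=\big\lfloor2/\sqrt{pK}\big\rfloor .$$
Here $qN\le Q$, so at most $Q^K\le n$ agents are used.

In both cases $N\ge2$, and for an absolute constant $c_0>0$,
$$K(N^2+1)\le5/p,\qquad c_0\Gamma/\sqrt{\log(4/p)}\le KN\le2/p .$$
Take $t_0=\lceil\lambda^{-1}\log(2\pi L_0/(KN))\rceil$, which is nonnegative because $L_0\ge1/p$. Since $\lambda\le2p\le1$, (10) gives $L\ge L_0$ and $\lambda T\le\log(2\pi L_0/(KN))+11$. This is the upper bound. ∎

### D. Proof of Theorem 3

We first study the infinite population. Set $\mu_0=\mu$. For $x\in\operatorname{supp}\mu_t$, let $F_t(x)$ be the barycenter of $\mu_t$ restricted to $B(x,r_t)$. Let $\mu_{t+1}$ be the image of $\mu_t$ under $F_t$. Every $\mu_t$ is rotation invariant, and the radius $\rho_t$ of its support is nonincreasing.

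A single step need not reduce $\rho_t$, because an agent who barely sees the outermost sphere may jump almost onto it. The next lemma shows that this cannot happen twice in a row.

**Lemma 3.** If $\rho_t>r_t/2$, then $\rho_{t+2}^2\le\rho_t^2-r_t^2/100$.

*Proof.* Write $\bar\rho=\rho_t$, $r=r_t$ and $s_\sigma=\bar\rho-\sigma r^2/\bar\rho$, so that $s_\sigma\ge\bar\rho-2\sigma r$. For a measure $\nu$ and a set $I\subset\mathbb R$, let $\nu\langle I\rangle=\nu\{y:\|y\|\in I\}$.

*Claim.* Let $\nu$ be a rotation-invariant probability measure on $B(0,\bar\rho)$, and let $F$ be its barycenter map for a radius $\tilde r\ge r$. Let $0<\sigma\le1/25$ and $I=[\bar\rho-\frac54\tilde r,\ s_\sigma]$. If $x\in\operatorname{supp}\nu$ and $\|F(x)\|>s_{\sigma/2}$, then

$$\|x\|\in I\qquad\text{and}\qquad\nu\langle I\rangle<\nu\langle(s_\sigma,\bar\rho]\rangle .\tag{11}$$

To prove the claim, put $a=\|x\|$. Then $a>0$, since $F(0)=0$. If $B(x,\tilde r)$ meets the sphere $\|y\|=s$, where $s\le\bar\rho$, it does so in a cap of some angular radius $\theta(s)\in[0,\pi]$; for $s=0$ we set $\theta=\pi$. Let $\kappa(s)$ be the relative area of this cap, or zero if there is no intersection. For a cap with $\theta(s)<\pi$,

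$$\tilde r^2=(s-a)^2+4as\sin^2(\theta(s)/2)\le(s-a)^2+\bar\rho^2\theta(s)^2 .\tag{12}$$

The cap has barycenter $s\,g(\theta(s))\,x/a$, where

$$g(\theta)=\frac{\int_0^\theta\cos\omega\,\sin^{d-2}\omega\,d\omega}{\int_0^\theta\sin^{d-2}\omega\,d\omega},\qquad 0\le g(\theta)\le1-\tfrac17\min\{\theta,\pi/2\}^2 .\tag{13}$$

Indeed, $g$ is nonincreasing, and its numerator equals $\sin^{d-1}\theta/(d-1)$. For $\theta\le\pi/2$, Chebyshev's integral inequality gives $g(\theta)\le\sin\theta/\theta\le1-\theta^2/7$.

The number $\|F(x)\|$ is the mean of $s\,g(\theta(s))\le\bar\rho$ with respect to the weights $\kappa(s)\,\nu\langle ds\rangle$. It exceeds $s_{\sigma/2}=(s_\sigma+\bar\rho)/2$. So more than half of the total weight lies on
$$J=\{s\le\bar\rho:\ \kappa(s)>0,\ s\,g(\theta(s))>s_\sigma\}\subset(s_\sigma,\bar\rho].$$

Let $s\in J$. By (13) and $r<2\bar\rho$, we have $\theta(s)<\pi/2$ and $\bar\rho^2\theta(s)^2<7\sigma r^2\le0.28r^2$. Then (12) gives $0.84\tilde r<|s-a|\le\tilde r$. Since $a-s\le2\sigma r\le0.08\tilde r$, we must have $s>a$. Therefore
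$$\bar\rho-1.08\tilde r\le a\le\bar\rho-0.84\tilde r,$$
and in particular $a\in I$.

We next check that $\theta(s')\ge\theta(s)$ for every nonnegative $s'\in I$.

- If $s'\ge a$, this holds because $s'<s$ and the function $y\mapsto(a^2+y^2-\tilde r^2)/(2ay)$ increases for $y\ge a$. This function, truncated below at $-1$, equals $\cos\theta(y)$.
- If $s'<a$, then $a-s'\le0.41\tilde r$. So either $\theta(s')=\pi$, or (12) gives $\bar\rho^2\theta(s')^2\ge0.83\tilde r^2>\bar\rho^2\theta(s)^2$.

With $\kappa_*=\sup_J\kappa>0$, and since $I\cap J=\emptyset$, it follows that
$$\kappa_*\,\nu\langle I\rangle\le\int_I\kappa(s)\,\nu\langle ds\rangle<\int_J\kappa(s)\,\nu\langle ds\rangle\le\kappa_*\,\nu\langle J\rangle .$$
This proves the claim.

Now take $\sigma=1/25$ and suppose that $\rho_{t+2}>s_{\sigma/4}$. Define
$$I_0=[\bar\rho-\tfrac54r,s_\sigma],\quad U_0=(s_\sigma,\bar\rho],\quad I_1=[\bar\rho-\tfrac54r,s_{\sigma/2}],\quad U_1=(s_{\sigma/2},\bar\rho].$$
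The claim for $\mu_{t+1}$, with radius $r_{t+1}$ and parameter $\sigma/2$, gives $\mu_{t+1}\langle I_1\rangle<\mu_{t+1}\langle U_1\rangle$. In particular, $F_t$ sends some point to a norm in $U_1$. So the claim also applies to $\mu_t$, with radius $r$ and parameter $\sigma$.

It shows that $\mu_t\langle I_0\rangle<\mu_t\langle U_0\rangle$, and that only points with norm in $I_0$ are sent to norms in $U_1$. Points with norm in $U_0$ move by at most $r$, so they are sent to norms in $I_1$. Consequently,
$$\mu_{t+1}\langle U_1\rangle\le\mu_t\langle I_0\rangle<\mu_t\langle U_0\rangle\le\mu_{t+1}\langle I_1\rangle<\mu_{t+1}\langle U_1\rangle ,$$
which is impossible. Hence $\rho_{t+2}\le s_{1/100}$, and $\rho_{t+2}^2\le\bar\rho\,s_{1/100}=\bar\rho^2-r^2/100$. ∎

**Step 1: collapse of the infinite population.** Let $t_*$ be the first time with $\rho_t\le r_t/2$. Summing Lemma 3 over $t<t_*$ shows that $t_*$ is finite and
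$$S(t_*)\le100(\rho_0^2+\rho_1^2)\le50L_\mu^2\varepsilon^2 .$$
Thus $t_*\le\tau_p(50L_\mu^2)$. At time $t_*$ all points of the support see each other, so $\rho_{t_*+1}=0$.

**Step 2: no mass on confidence boundaries.** The HK rule is discontinuous, so to pass to finite groups we need

$$\mu_t\big(\partial B(x,r_t)\big)=0\quad\text{for $\mu_t$-almost every }x.\tag{14}$$

We show by induction that, at every time, at least one of the following holds:

(A) $\rho_t<r_t$;

(B) $\mu_t\{0\}=0$ and $\operatorname{supp}\mu_t$ is connected.

Either property implies (14). Indeed, for $x\neq0$ the sphere $\partial B(x,r_t)$ meets each sphere $\|y\|=s>0$ in a set of zero area, because $d\ge2$. Under (B) this gives (14) for all $x\ne0$. Under (A), the origin is not on $\partial B(x,r_t)$ for any $x$ in the support, and $\partial B(0,r_t)$ misses the support.

Property (B) holds initially, and (A) persists once it holds. Suppose that (B) holds and $\rho_t\ge r_t$. By dominated convergence, $F_t$ is continuous on $\operatorname{supp}\mu_t\setminus\{0\}$. This set is a sphere, a shell or a punctured ball, so it is connected. The support of $\mu_{t+1}$ is the closure of its image and is connected too.

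Suppose that $F_t(x)=0$ for a point $x$ of the support with $a=\|x\|>0$. Then $a\le r_t$. Since $g>0$ on $(0,\pi)$, the support contains no point with norm in $(r_t-a,r_t+a)$. As it is connected and $\rho_t\ge r_t$, all its points have norm at least $r_t+a$. This contradicts $\|x\|=a$. Hence $\mu_{t+1}\{0\}=0$, and (B) holds at time $t+1$.

**Step 3: most agents follow the infinite population.** Let $\mu_t^n$ be the empirical measure of $X(t)$, and let $F^n_t$ be its barycenter map. Almost surely, $\mu^n_0\to\mu$ weakly and all initial opinions lie in $B(0,\rho)$. We work on this event.

Suppose that $\mu^n_t\to\mu_t$ weakly. By (14), for $\mu_t$-almost every $x$ and every sequence $x_n\to x$,
$$\mu_t^n\big(B(x_n,r_t)\,\triangle\,B(x,r_t)\big)\to0 .$$
Since $B(x,r_t)$ is a continuity set of positive $\mu_t$-measure, $F^n_t(x_n)\to F_t(x)$. By Skorokhod's representation, there are random points $Y_n\to Y$ with laws $\mu^n_t$ and $\mu_t$. Then $F^n_t(Y_n)\to F_t(Y)$ almost surely, so $\mu^n_{t+1}\to\mu_{t+1}$. By induction, weak convergence holds at every fixed time.

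**Step 4: no agent is left behind.** We first note that

$$\rho_t<\rho_{t+1}+r_t .\tag{15}$$

Fix $y$ with $\|y\|=\rho_t$, and let $\omega=\mu_t(B(y,r_t/4))>0$. Every point $x$ of the support in $B(y,r_t/4)$ has mass at least $\omega$ within distance $r_t/2$. Hence $\|F_t(x)-x\|\le(1-\omega/2)r_t$. Since all neighborhoods of $y$ have positive mass, (15) follows.

Let $M_t=\limsup_n\max_i\|x^i(t)\|$. We claim that $M_t<\rho_t+r_t$ implies $M_{t+1}\le\rho_t$. Along a subsequence, choose agents $i_n$ with $\|x^{i_n}(t+1)\|\to M_{t+1}$ and $x^{i_n}(t)\to x$.

If $\|x\|\le\rho_t-r_t$, the claim holds because one step has length at most $r_t$. Otherwise $\big|\|x\|-\rho_t\big|<r_t$, so the open ball of radius $r_t$ about $x$ meets $\operatorname{supp}\mu_t$. By Step 3, agent $i_n$ then has at least a fixed positive fraction of the group as neighbors. For each $\delta>0$, only $o(n)$ agents have norm above $\rho_t+\delta$, and all norms are at most $\rho$. Averaging gives $M_{t+1}\le\rho_t+\delta$, which proves the claim.

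Since $M_0\le\rho_0$, the claim and (15) give $M_{t+1}\le\rho_t$ for all $t$. In particular, $M_{t_*+2}=0$. For large $n$ all agents are thus neighbors at time $t_*+2$, and $T\le t_*+3$. This is the upper bound.

**Step 5: the lower bound.** Let $t_0\ge0$ be the largest time with $\sum_{k<t_0}r_k\le\rho/4$. By (4) and $r_{t_0}\ge\varepsilon$,
$$\rho/r_{t_0}\le4\min\{L_\mu,1/p\}.$$
For large $n$, at least $\gamma n/2$ agents start with first coordinate above $\rho/2$. At time $t_0$ their first coordinates still exceed $\rho/4$. By the usual volume argument, they are covered by at most $(1+8\rho/r_{t_0})^d$ balls of radius $r_{t_0}/4$ centered at their own positions.

One of these balls, with center $x^+$, therefore contains $m$ agents with $\log(2n/m)\le C''\ell$, where $C''$ depends only on $d$ and $\gamma$. The same argument gives such a ball whose center $x^-$ has first coordinate below $-\rho/4$. In particular, $T>t_0$. Lemma 2, applied to $x^+$ and $x^-$ at time $T$, gives
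$$\rho/2\le\|x^+-x^-\|\le C_d\sqrt{C''\ell\,S(T)}.$$
Hence $S(T)/\varepsilon^2\ge cL_\mu^2/\ell$, which completes the proof. ∎

## IV. An Exactly Solvable Example

Let $\mu$ be uniform on a circle in the plane. Each $\mu_t$ is then uniform on a circle, and for $t<t_*$ formula (13) gives
$$\rho_{t+1}=\rho_t\,\frac{\sin\theta_t}{\theta_t},\qquad\theta_t=2\arcsin\frac{r_t}{2\rho_t}.$$
Thus $\rho_t^2-\rho_{t+1}^2=\frac13r_t^2\big(1+O(r_t^2/\rho_t^2)\big)$. By Steps 3 and 4 above, $t_*\le T\le t_*+3$ for all large $n$.

Let $p=\alpha/L_\mu^2$ with $\alpha\ge0$ fixed, and let $L_\mu\to\infty$ after $n\to\infty$. Then $r_t=O(\varepsilon)$ up to time $t_*$. By Lemma 3, the steps with $\rho_t\le\varepsilon\sqrt{L_\mu}$ contribute only $O(L_\mu\varepsilon^2)$ to $S(t_*)$. Summing over the other steps gives $S(t_*)\sim3\rho^2$, and therefore
$$T\sim\frac{L_\mu^2}{2\alpha}\log\Big(1+\frac{3\alpha}2\Big)\quad(\alpha>0),\qquad T\sim\frac34L_\mu^2\quad(\alpha=0).$$

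So the order of the upper bound in Theorem 3 cannot be improved in this regime. By comparison, (1) gives about $\alpha^{-1}L_\mu^2\log L_\mu$. Local interactions determine the consensus time of this example when $pL_\mu^2$ is small, and pressure dominates when it is large.

## V. Conclusions

For homogeneous bounded confidence agents, group pressure contracts opinions geometrically, and local interactions add at most a diffusive correction. Sufficiently large groups satisfying Assumption 1 realize a correction of this order. For them, up to logarithmic factors, pressure has to bring the diameter down only to $\varepsilon/\sqrt p$ rather than to $\varepsilon$, as (5) shows.

Three questions remain. The first is whether the logarithmic gaps in Theorems 2 and 3 can be closed, and whether Theorem 1 is sharp on the line. The second is how large $n$ must be in Theorem 3, and what replaces that theorem for laws without rotational symmetry. The third is whether a speed limit holds for unequal conformity levels, where the reduction (3) fails.
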